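# Approximate controllability of the bilinear Schrödinger equation with collective controls and application to interacting 3D molecules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which unitary operators can be approximated, in unrestricted time, by applying three uniform and arbitrarily weak electric fields to $N$ identical interacting polar linear molecules. We first consider $N\ge3$ molecules moving in a confining trap, with a pair potential that has a repulsive core and a nondegenerate anisotropy, such as the dipole–dipole one. The only obstructions to the joint control of rotations and translations are permutation symmetry, a possible inversion symmetry, and the decoupling of the centre of mass along harmonic directions of the trap. For molecules at fixed positions with a connected interaction graph, the only obstructions are the permutations that preserve the potential. In particular, an array of $N\ge 2$ point dipoles is approximately controllable if and only if it has no centre of symmetry. Both results follow from an abstract theorem on identical systems with infinitely many internal levels.

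## I. Introduction

Cold polar molecules are now prepared both as trapped gases and as ordered arrays, with applications to quantum simulation, quantum computation and controlled chemistry (see [13], [17]). They are usually manipulated by microwave fields whose wavelength is much larger than the sample. Such a field acts in the same way on all the molecules, and it exerts a torque on them but no force.

Boscain, Caponigro and Sigalotti [5], [6] proved that three orthogonal fields of arbitrarily small amplitude approximately control the rotation of one linear molecule. We ask what the same three fields can do to a whole sample. Without interactions they can neither move a molecule nor distinguish it from another. We show that, with anisotropic interactions, they control everything except an explicit list of conserved quantities. For $N\geq3$ dipolar molecules in a trap with no centre of symmetry and no harmonic direction, they control all $5N$ degrees of freedom of a Bose or Fermi gas.

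### A. The model

The $j$-th molecule has centre $r_j\in\mathbb R^3$ and orientation $x_j\in S^2$. As in [5], the molecules are rigid and their polarizability is neglected. In suitable units the equation of the *gas* is

$$
i\partial_t\psi=\Big[\sum_{j=1}^N\big(-\Delta_{r_j}+W(r_j)-\Delta_{x_j}+u(t)\cdot x_j\big)+\sum_{j<k}v(r_j-r_k;x_j,x_k)\Big]\psi , \tag{1}
$$

where $\Delta_{x_j}$ is the Laplace–Beltrami operator of $S^2$. The trap $W$ and the pair potential $v$ are real and satisfy the following hypotheses.

- **(H1)** $W$ is continuous and tends to $+\infty$ at infinity.
- **(H2)** $v$ is continuous on $(\mathbb R^3\setminus\{0\})\times S^2\times S^2$, $\;v(-y;x',x)=v(y;x,x')$, and $v\ge 2|y|^{-2}-C$ for some constant $C$.
- **(H3)** Let $v_2(y)\in L^2(S^2\times S^2)$ be the component of $v(y;\cdot,\cdot)$ orthogonal to all functions $f(x)+g(x')$. Then $v_2(y)\neq0$ for every $y\ne0$, and $v_2(y)=v_2(y')$ only if $y'=\pm y$.

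The basic example is

$$
v(y;x,x')=w(|y|)+x\cdot T(y)x',\qquad T(y)=\kappa\,\frac{|y|^2I-3yy^{\top}}{|y|^5},\quad\kappa>0, \tag{2}
$$

with $w$ a Lennard-Jones potential. The matrix $T(y)$ has the simple eigenvalue $-2\kappa|y|^{-3}$ with eigenvector $y$, so (H3) holds. Hypothesis (H3) is preserved by adding any anisotropic term orthogonal to the bilinear functions of $(x,x')$, for instance higher multipoles.

If the centres are held fixed, we obtain the equation of an *array*,

$$
i\partial_t\psi=\Big[\sum_{j=1}^N\big(-\Delta_{x_j}+u(t)\cdot x_j\big)+V(x)\Big]\psi,\qquad V(x)=\sum_{j<k}v_{jk}(x_j,x_k), \tag{3}
$$

where the $v_{jk}$ are real and continuous. For *point dipoles* at distinct points $r_1,\dots,r_N$ we have $v_{jk}=x_j\cdot T(r_j-r_k)x_k$.

We fix an arbitrary $\delta>0$. Controls are piecewise constant, with values in $\{0,\delta\mathbf e_1,\delta\mathbf e_2,\delta\mathbf e_3\}$, where $(\mathbf e_l)$ is the canonical basis. A unitary operator is *approximately reachable* if it is a strong limit of propagators associated with such controls.

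### B. The main results

Equation (1) has three evident obstructions, which persist for controls of any size.

*Permutations.* The propagators commute with the permutations of the pairs $(r_j,x_j)$.

*Inversion.* If $W$ has a centre of symmetry, we take it as the origin. We call (1) *centrosymmetric* if, in addition, $v$ is even in $y$. In that case the propagators commute with the inversion $(\iota\psi)(r,x)=\psi(-r,x)$.

*Harmonic directions.* A unit vector $\mathbf e$ is a *harmonic direction* of $W$ if $W(z+t\mathbf e)-W(z)$, for $z\perp \mathbf e$, is a polynomial of degree two in $t$ that does not depend on $z$. Splitting off such directions one at a time and choosing the origin suitably, we write

$$
W(y+z)=q(y)+W_1(z),\qquad y\in L,\ z\in L^\perp .
$$

Here $L$ is a subspace of $\mathbb R^3$, $q$ is a positive definite quadratic form on $L$, and $W_1$ has no harmonic direction. The component of the centre of mass along $L$ is then an uncoupled harmonic oscillator, as in Kohn's theorem [18]. Removing it leaves the *reduced equation*, namely (1) posed on

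$$
\overline Q\times(S^2)^N,\qquad \overline Q=\{r\in(\mathbb R^3)^N : r_1+\dots+r_N\in L^\perp\},
$$

with $\sum_j\Delta_{r_j}$ replaced by the Euclidean Laplacian $\Delta_r$ of $\overline Q$. If $W$ has no harmonic direction, the reduced equation is (1) itself.

Our main result is that there is no further obstruction.

**Theorem 1.1.** *Let $N\ge3$ and assume (H1)–(H3). A unitary operator on $L^2(\overline Q\times(S^2)^N)$ is approximately reachable for the reduced equation if and only if it commutes with all permutations of the molecules and, in the centrosymmetric case, with $\iota$.*

**Corollary 1.2.** *Under the same hypotheses, (1) is approximately controllable on the bosonic subspace if and only if $W$ has no harmonic direction and (1) is not centrosymmetric. In that case it is approximately simultaneously controllable there. The same holds on the fermionic subspace.*

For the array, define the *interaction graph* by joining $j$ and $k$ when $v_{jk}$ is not of the form $f(x_j)+g(x_k)$.

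**Theorem 1.3.** *Let $N\ge2$ and assume that the interaction graph of (3) is connected. A unitary operator on $L^2((S^2)^N)$ is approximately reachable if and only if it commutes with every permutation of $x_1,\dots,x_N$ that preserves $V$.*

*In particular, an array of point dipoles is approximately simultaneously controllable if the set $\{r_1,\dots,r_N\}$ has no centre of symmetry. Otherwise it is not approximately controllable.*

For example, three point dipoles at the vertices of an equilateral triangle can be addressed individually and entangled at will, while four at the vertices of a square cannot. All these statements are qualitative: we give no estimate of the control time.

Two difficulties separate these results from those of [5]. First, the eigenvalues and eigenfunctions of the interacting Hamiltonian are unknown, so conditions on spectral gaps or on Galerkin approximations cannot be checked. Second, the controls do not act on the centres at all, and (1) is not controllable when $N=1$. Our method is to use distinct rotational states as temporary tags for the molecules. Since there are infinitely many such states, unwanted terms in a commutator can be moved to high levels, where they vanish in the strong limit. This turns commutators into products, and reduces controllability to the computation of a commutant.

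Section II contains the abstract framework and a review of earlier work. Section III proves the abstract result, and Section IV applies it to (1) and (3).

## II. Abstract framework

**Definition 2.1.** Let $N\ge2$ and let $\mathfrak h$ be a separable infinite-dimensional Hilbert space. Let $Q$ be a locally compact separable metric space, with a Radon measure and a continuous measure-preserving action of the symmetric group $S_N$. Set
$$\mathcal H=L^2(Q)\otimes\mathfrak h^{\otimes N}=L^2(Q;\mathfrak h^{\otimes N}).$$
Let $H_0$ be self-adjoint on $\mathcal H$ with compact resolvent, and let $B_1,\dots,B_p$ be bounded and self-adjoint. We consider

$$
i\dot\psi=(H_0+u_1B_1+\dots+u_pB_p)\psi,\qquad u(t)\in\{0,\delta\mathbf e_1,\dots,\delta\mathbf e_p\}. \tag{4}
$$

We denote by $G$ the set of approximately reachable operators, that is, the strong closure of the set of propagators in the unitary group $\mathbf U(\mathcal H)$.

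**Definition 2.2.** Let $\mathcal H'$ be a closed subspace invariant under $G$. Equation (4) is *approximately controllable* on $\mathcal H'$ if the orbit under $G$ of every unit vector of $\mathcal H'$ is dense in the unit sphere of $\mathcal H'$. It is *approximately simultaneously controllable* on $\mathcal H'$ if the restrictions of the elements of $G$ are strongly dense in $\mathbf U(\mathcal H')$.

### A. Short review of controllability results

With bounded control operators, exact controllability on the unit sphere is impossible [1]. Sufficient conditions for approximate controllability in terms of spectral gaps are given in [8], [4], [5], [6]. They have been applied to one linear molecule [5], [6], one symmetric top [7] and one asymmetric top [21]. A second approach conjugates the drift by large phases and gives small-time results [11], [9], [2], recently on compact normal homogeneous spaces [20]. It requires a saturating family of potentials, whereas the potentials in (1) do not depend on $r$ and those in (3) are symmetric. Dipole-coupled rotors have been studied numerically, for instance in [23]. We know of no earlier controllability theorem for (1) or (3) with $N\geq2$.

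Collective control of qubits goes back to [19], where internal states already serve as markers. Hu et al. [14] characterized universality for chains and conjectured that, on a general graph, automorphisms are the only obstruction. Gargiulo et al. [12] disproved the conjecture with examples on seven and nine qubits. Theorem 1.3 shows that the corresponding statement is true for rotors.

We borrow three further ideas. The use of recurrence and strongly closed groups follows [3], [16]. The production of gradient flows by conjugation with phases follows [2]. That a fully controlled auxiliary system forces an associative structure on the dynamical Lie algebra is known in finite-dimensional indirect control; see [15].

### B. Notation

Fix an orthonormal basis $(\phi_a)_{a\in\mathbb N}$ of $\mathfrak h$ and let $e_{ac}=|\phi_a\rangle\langle\phi_c|$. We call $a$ the *row label* and $c$ the *column label*. Note that $e_{ac}\to0$ strongly as $c\to\infty$, uniformly in $a$. For $\mathbf a,\mathbf c\in\mathbb N^N$ put $e_{\mathbf{ac}}=e_{a_1c_1}\otimes\dots\otimes e_{a_Nc_N}$.

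We write $A^{(j)}$ for $A$ acting on the $j$-th factor of $\mathfrak h^{\otimes N}$. For $\sigma\in S_N$, let $\pi_\sigma$ be the permutation of the factors with $\pi_\sigma A^{(j)}\pi_\sigma^{-1}=A^{(\sigma j)}$. Set

$$
(P_\sigma\psi)(r)=\pi_\sigma\psi(\sigma^{-1}r),\qquad \operatorname{Sym}X=\sum_{\sigma\in S_N}P_\sigma XP_\sigma^{-1}.
$$

A sequence $X_n$ converges *$*$-strongly* if $X_n$ and $X_n^*$ both converge strongly. An *operator field* is a norm-continuous map from $Q$ to the bounded operators on $\mathfrak h^{\otimes N}$; it need not be bounded on $Q$. A Hermitian operator field $S$ defines a self-adjoint operator on $\mathcal H$, with $(e^{itS}\psi)(r)=e^{itS(r)}\psi(r)$. We use three sets:

- $\mathfrak g$, the self-adjoint operators $S$ such that $e^{itS}\in G$ for all $t\in\mathbb R$;
- $\mathfrak b$, the bounded operators $X$ such that $X+X^*$ and $i(X-X^*)$ belong to $\mathfrak g$;
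- $\mathfrak l$, the operator fields with the same property.

## III. Main abstract controllability result in the many-body case

A *weight of order $m$* is a family $F=(F_{j_1\dots j_m})$ of continuous functions on $Q$, indexed by $m$-tuples of distinct elements of $\{1,\dots,N\}$, such that $F_{\sigma j_1\dots\sigma j_m}(\sigma r)=F_{j_1\dots j_m}(r)$. It defines the operator fields

$$
O_F(A_1,\dots,A_m)=\sum_{j_1,\dots,j_m\ \rm distinct}F_{j_1\dots j_m}\,A_1^{(j_1)}\cdots A_m^{(j_m)} .
$$

We call $F$ *available* if $O_F(e_{a_1c_1},\dots,e_{a_mc_m})\in\mathfrak l$ for all labels.

Let $\mathcal J$ be a set of real weights of orders one and two. Let $H$ be a self-adjoint operator on $L^2(Q)$ commuting with the action of $S_N$. Denote by $\mathcal A$ the set of real continuous functions $f$ on $Q$ such that $f(r)=f(r')$ whenever all components of all weights in $\mathcal J$ agree at $r$ and $r'$. Define

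$$
\mathcal Z=\{Z\text{ bounded on }L^2(Q): e^{itH}Ze^{-itH}\text{ commutes with every bounded }f\in\mathcal A,\ \forall t\in\mathbb R\}.
$$

**Theorem 3.1 (Abstract many-body controllability result).** *Assume that:*

- *($\mathfrak A$1) $I\otimes g^{\otimes N}\in G$ for every $g\in\mathbf U(\mathfrak h)$;*
- *($\mathfrak A$2) every weight in $\mathcal J$ is available;*
- *($\mathfrak A$3) for every $r\in Q$, the graph joining $j$ and $k$ when $J_{jk}(r)\ne0$ for some $J\in\mathcal J$ of order two is connected;*
- *($\mathfrak A$4) $H\otimes I\in\mathfrak g$.*

*Then $G$ contains every unitary operator that commutes with all $P_\sigma$, $\sigma\in S_N$, and with all $Z\otimes I$, $Z\in\mathcal Z$.*

### A. Preliminaries

For a dense subspace $\mathcal D\subset\mathcal H$, let $\mathfrak t(\mathcal D)$ be the real span of the restrictions to $\mathcal D$ of those elements of $\mathfrak g$ whose domain contains $\mathcal D$.

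**Lemma 3.2.**

*(a) $G$ is a group, and $H_0,B_1,\dots,B_p\in\mathfrak g$.*

*(b) $\mathfrak t(\mathcal D)$ is invariant under conjugation by the elements of $G$ that map $\mathcal D$ onto itself. If $S\in\mathfrak t(\mathcal D)$ is essentially self-adjoint, its closure belongs to $\mathfrak g$.*

*(c) If $S_n\in\mathfrak g$, $S$ is self-adjoint, and $S_n\to S$ pointwise on a common core, then $S\in\mathfrak g$.*

*(d) $\mathfrak b$ and $\mathfrak l$ are complex Lie algebras closed under adjoints. A $*$-strong limit of a sequence in $\mathfrak b$ belongs to $\mathfrak b$. An operator field that is, at every $r$, the $*$-strong limit of a given sequence in $\mathfrak l$ belongs to $\mathfrak l$.*

**Proof.** For each admissible value of $u$, the Hamiltonian $H_u$ in (4) has a basis of eigenvectors. By Dirichlet's approximation theorem there are $t_n\to+\infty$ with $e^{-it_nH_u}\to I$ strongly. Hence $e^{itH_u}=\lim e^{-i(t_n-t)H_u}\in G$ for all real $t$. So $G$ is the closure of the group generated by these operators, and it is a group because $\mathbf U(\mathcal H)$ is a topological group.

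The invariance in (b) is clear. If $S=\sum c_lS_l$ on $\mathcal D$ with $S_l\in\mathfrak g$, then $F(t)=\prod_l e^{itc_lS_l}\in G$ satisfies $F'(0)\psi=iS\psi$ on $\mathcal D$. When $S$ is essentially self-adjoint, Chernoff's product formula [10] gives $F(t/n)^n\to e^{it\overline S}$ strongly. This proves (b). Taking for $\mathcal D$ the domain of $H_0$ completes the proof of (a).

Part (c) follows from [22, Theorems VIII.25(a) and VIII.21].

For bounded generators, the Lie product formula and the commutator formula converge in norm. Strong convergence of a sequence of bounded self-adjoint operators implies that of their exponentials. This proves (d) for $\mathfrak b$. For $\mathfrak l$, apply these facts at each $r$ and use dominated convergence. $\square$

We also use the following form of the Stone–Weierstrass theorem, obtained by applying the usual one to quotients of compact subsets.

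**(SW)** *Let $\mathcal I$ be an algebra of real continuous functions, with no common zero, on a locally compact separable metric space. Let $f$ be a real continuous function that takes equal values at any two points not separated by $\mathcal I$. Then $f$ is the locally uniform limit of a sequence in $\mathcal I$.*

### B. First step: changing the labels

**Lemma 3.3.** *Assume ($\mathfrak A$1). If $O_F(e_{a_1c_1},\dots,e_{a_mc_m})\in\mathfrak l$ for one list of $2m$ distinct labels, then $F$ is available.*

**Proof.** Write $O_F[\ell]$ for the operator field associated with a list $\ell$ of $2m$ labels. Conjugation by $g^{\otimes N}$, where $g$ permutes the basis, gives $O_F[\ell]\in\mathfrak l$ for every list of distinct labels. We proceed by decreasing induction on the number of distinct labels in $\ell$.

By ($\mathfrak A$1), $E_{ab}=\sum_je_{ab}^{(j)}$ belongs to $\mathfrak l$. Since $[e_{ab},e_{a'c'}]=\delta_{ba'}e_{ac'}-\delta_{c'a}e_{a'b}$, the commutator $[E_{ab},O_F[\ell]]$ is the sum of the terms obtained by changing one row label $b$ into $a$, minus the sum of those obtained by changing one column label $a$ into $b$.

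Suppose that $a$ occurs at least twice in $\ell$. Replace one occurrence by a label $b$ absent from $\ell$, and call the new list $\ell_b$. By induction, $O_F[\ell_b]\in\mathfrak l$. If the replaced occurrence is a row label, then

$$
[E_{ab},O_F[\ell_b]]=O_F[\ell]-X_b ,
$$

where $X_b$ is a sum of at most $m$ terms, each having $b$ both as a row label and as a column label. Hence $X_b(r)\to0$ $*$-strongly as $b\to\infty$, and $O_F[\ell]\in\mathfrak l$ by Lemma 3.2(d). If the replaced occurrence is a column label, use $-E_{ba}$ in place of $E_{ab}$. $\square$

### C. Second step: from two-body to $N$-body operators

**Lemma 3.4.** *Assume ($\mathfrak A$1)–($\mathfrak A$3). Then $\operatorname{Sym}(f\otimes e_{\mathbf{ac}})\in\mathfrak l$ for all $f\in\mathcal A$ and $\mathbf a,\mathbf c\in\mathbb N^N$.*

**Proof.** Let $\mathcal F$ be the vector space of real continuous functions $f$ for which the conclusion holds. It is closed under locally uniform limits. If $F$ has order $N$, then
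$$O_F(e_{a_1c_1},\dots,e_{a_Nc_N})=\operatorname{Sym}(F_{1\dots N}\otimes e_{\mathbf{ac}}).$$
Availability is preserved when the index positions of a weight are permuted. So $\mathcal F$ contains every component of every real available weight of order $N$.

Let $F$ be available of order $m<N$, let $J$ be available of order two, and let $s\le m$. Choose distinct labels $a_1,c_1,\dots,a_m,c_m,b,a',c'$ and put

$$
X=O_F(e_{a_1c_1},\dots,e_{a_mc_m}),\qquad Y=O_J(e_{c_sb},e_{a'c'}).
$$

The product of a factor of $X$ and a factor of $Y$ on the same molecule vanishes, in either order, with the single exception $e_{a_sc_s}e_{c_sb}=e_{a_sb}$. Terms acting on disjoint sets of molecules cancel in the commutator. Therefore

$$
[X,Y]=O_{F'}(e_{a_1c_1},\dots,e_{a_sb},\dots,e_{a_mc_m},e_{a'c'}),\qquad F'_{j_1\dots j_{m+1}}=F_{j_1\dots j_m}J_{j_sj_{m+1}},
$$

and $F'$ is available by Lemma 3.3. Adding one vertex at a time, we see that $\mathcal F$ contains every product of components of order-two weights in $\mathcal J$ taken along the edges of a spanning tree of $\{1,\dots,N\}$. By ($\mathfrak A$3), these tree products have no common zero.

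Next let $f\in\mathcal F$ and $X=\operatorname{Sym}(f\otimes e_{\mathbf{ac}})$, with $2N$ distinct labels. For $J\in\mathcal J$ of order two and $j\ne k$, put $Y=O_J(e_{c_jc_j},e_{c_kc_k})$. Then
$$YX=0,\qquad XY=\operatorname{Sym}(fJ_{jk}\otimes e_{\mathbf{ac}}),$$
so $fJ_{jk}\in\mathcal F$ by Lemma 3.3. For $J$ of order one, the choice $Y=O_J(e_{c_jc_j})$ gives $fJ_j\in\mathcal F$ in the same way.

Consider the algebra of polynomials in the components of the weights in $\mathcal J$. We have shown that $\mathcal F$ contains its ideal generated by the tree products. This ideal has no common zero, so it separates the same pairs of points as the whole algebra. By (SW), $\mathcal A\subset\mathcal F$. $\square$

### D. Third step: from commutators to products

Let $\mathcal M$ be the set of bounded operators $M$ on $L^2(Q)$ such that $\operatorname{Sym}(M\otimes e_{\mathbf{ac}})\in\mathfrak b$ for all $\mathbf a,\mathbf c$.

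**Proposition 3.5.** *Assume ($\mathfrak A$1)–($\mathfrak A$4). Then $\mathcal M$ contains every bounded operator that commutes with $\mathcal Z$.*

**Proof.** The set $\mathcal M$ is a vector space, closed under adjoints and under $*$-strong limits of sequences. By Lemma 3.4 it contains the bounded elements of $\mathcal A$, including the identity. By ($\mathfrak A$4) it is invariant under conjugation by $e^{itH}$.

We claim that $\mathcal M$ is closed under products. Let $M_1,M_2\in\mathcal M$, fix $\mathbf a,\mathbf c$, and set

$$
\mathbf b=(n+1,\dots,n+N),\qquad X_n=\operatorname{Sym}(M_1\otimes e_{\mathbf{ab}}),\qquad Y_n=\operatorname{Sym}(M_2\otimes e_{\mathbf{bc}}).
$$

The entries of $\mathbf b$ are distinct, so $e_{\mathbf{ab}}\pi_\sigma e_{\mathbf{bc}}=0$ unless $\sigma$ is the identity. Hence

$$
[X_n,Y_n]=\operatorname{Sym}(M_1M_2\otimes e_{\mathbf{ac}})-Y_nX_n .
$$

The sequences $X_n$ and $Y_n^*$ are bounded and tend strongly to zero. Thus $Y_nX_n\to0$ $*$-strongly, and $M_1M_2\in\mathcal M$.

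Since $L^2(Q)$ is separable, Kaplansky's density theorem shows that $\mathcal M$ is a von Neumann algebra. It contains $e^{-itH}fe^{itH}$ for all $t$ and all bounded $f\in\mathcal A$, so its commutant is contained in $\mathcal Z$. The bicommutant theorem concludes the proof. $\square$

### E. Fourth step: control of the full system

Let $\hat\Upsilon$ be a unitary operator as in Theorem 3.1. Write $\hat\Upsilon=e^{iS}$, where $S$ is a bounded real Borel function of $\hat\Upsilon$. Then $S$ also commutes with all $P_\sigma$ and all $Z\otimes I$. With $\Pi_n=I\otimes(\sum_{a\le n}e_{aa})^{\otimes N}$ we have a finite expansion

$$
\Pi_nS\Pi_n=\sum_{\mathbf a,\mathbf c}M_{\mathbf{ac}}\otimes e_{\mathbf{ac}}=\frac1{N!}\sum_{\mathbf a,\mathbf c}\operatorname{Sym}(M_{\mathbf{ac}}\otimes e_{\mathbf{ac}}).
$$

Each $M_{\mathbf{ac}}$ commutes with $\mathcal Z$, so $\Pi_nS\Pi_n\in\mathfrak b$ by Proposition 3.5. Letting $n\to\infty$ gives $S\in\mathfrak b$, hence $\hat\Upsilon\in G$. This proves Theorem 3.1. $\square$

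## IV. Interacting 3D molecules

Let $\mathfrak h=L^2(S^2)$, with the normalized measure. Let $(\phi_a)_{a\ge0}$ be a basis of real spherical harmonics, with $\phi_0=1$. We treat the two equations together, writing

$$
H_0=H_c+K+V,\qquad K=-\sum_j\Delta_{x_j},\qquad B_l=\sum_j\mathbf e_l\cdot x_j .
$$

*For the gas*, $Q$ is the set of $r\in\overline Q$ such that $d(r):=\min_{j\ne k}|r_j-r_k|>0$, and $(\sigma r)_j=r_{\sigma^{-1}j}$. We take $H_c=-\Delta_r+\sum_jW(r_j)$, and $V(r)$ is the sum of the pair potentials.

*For the array*, $Q=S_N$ with the counting measure and left multiplication. We take $H_c=0$ and $V(\sigma)=\pi_\sigma V\pi_\sigma^{-1}$. This system is the direct sum of $N!$ relabelled copies of (3), and (3) is its fibre at the identity.

In both cases set $\mathcal D=C_c^\infty(Q\times(S^2)^N)$ and $\mathfrak t=\mathfrak t(\mathcal D)$. A Hermitian operator field is bounded over compact subsets of $Q$, so $\mathcal D$ is a core for it. By Lemma 3.2(b), it belongs to $\mathfrak l$ if and only if its restriction to $\mathcal D$ belongs to $\mathfrak t$.

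Let $\mathcal J$ consist of the weights

$$
F^a_j=\int V\phi_a(x_j)\,dx,\qquad J^{ab}_{jk}=\int V\phi_a(x_j)\phi_b(x_k)\,dx,\qquad a,b\ge1,
$$

where the integrals are over $(S^2)^N$. Decompose $V=V^{(0)}+V^{(1)}+V^{(2)}$. Here $V^{(0)}=\int V\,dx$, and $V^{(m)}$ is a sum of functions of $m$ orientations, each with zero mean in each of these orientations. The weights $F^a$ and $J^{ab}$ are the coefficients of $V^{(1)}$ and $V^{(2)}$. Finally, put $H=H_c+V^{(0)}$.

Assumption ($\mathfrak A$3) follows from (H3) for the gas, and from the connectedness of the interaction graph for the array. We verify the other assumptions in Sections IV-A to IV-C.

### A. Self-adjointness

For the array, $H_0$ is a bounded perturbation of $K$, and $H$ is a constant. For the gas we use a standard argument of Agmon type.

**Lemma 4.1.** *In the case of the gas, let $c>0$ and let $\Psi\ge2d^{-2}-C$ be continuous on $Q\times(S^2)^N$. Then $-\Delta_r+cK+\Psi$ is essentially self-adjoint on $\mathcal D$. If $\Psi$ depends only on $r$, then $-\Delta_r+\Psi$ is essentially self-adjoint on $C_c^\infty(Q)$.*

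**Proof.** We may assume that $\Psi\ge1+2d^{-2}$. It suffices to show that a square-integrable $f$ annihilated by the operator, in the sense of distributions, is zero. Such an $f$ is locally in $H^2$. For a real Lipschitz function $\chi(r)$ with compact support in $Q$, integration by parts gives

$$
\int\Psi\chi^2|f|^2\le\int|\nabla\chi|^2|f|^2 .
$$

This inequality extends to $\chi=\min(d,1)$. Indeed, apply it to $(\chi-\eta)_+\zeta(\eta r)$, where $\zeta$ is a cutoff equal to one near the origin, and let $\eta\to0$ using Fatou's lemma. For this $\chi$ we have $|\nabla\chi|^2\le2d^{-2}\chi^2\le2$. It follows that $\int\chi^2|f|^2=0$. $\square$

By (H1) and (H2), the lemma applies to $H_0$ and $H$. Both have compact resolvent, by (H1) and Rellich's theorem.

### B. Collective one-body unitary operators

We use the following result of Boscain, Caponigro and Sigalotti ([5]; [6, Theorem 3.1]).

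> *The propagators of $i\dot\psi=(-\Delta+u(t)\cdot x)\psi$ associated with piecewise constant controls $u$ with values in $\mathbb R^3$ are strongly dense in $\mathbf U(L^2(S^2))$.*

To apply it, we must separate the rotational energy $K$ from the rest of the drift.

**Proposition 4.2.** *$K\in\mathfrak g$, and ($\mathfrak A$1) holds.*

**Proof.** For a unit vector $\mathbf e$, put $f(x)=\mathbf e\cdot x$ and $B=\sum_jf(x_j)\in\mathfrak g$. On $S^2$ we have $\Delta f=-2f$ and $|\nabla f|^2=1-f^2$. Hence, on $\mathcal D$,

$$
e^{-i\theta B}H_0e^{i\theta B}=H_0+2\theta\sum_jA^{(j)}+\theta^2\sum_j\big(1-f(x_j)^2\big),\qquad A=-i(\nabla f\cdot\nabla-f).
$$

The coefficients of $\theta$ and $\theta^2$ therefore belong to $\mathfrak t$. Summing the latter over $\mathbf e=\mathbf e_1,\mathbf e_2,\mathbf e_3$ shows that $I\in\mathfrak t$.

The flow $\Phi_s$ of $\nabla f$ is conformal. It multiplies lengths by $1/\mu$, where $\mu=\cosh s+f\sinh s$. The unitary group $g_s\psi=\mu^{-1}\,\psi\circ\Phi_s$ has generator $iA$. Since $g_s^{\otimes N}$ preserves $\mathcal D$, the operator $\sum_jA^{(j)}$ is essentially self-adjoint on $\mathcal D$ [22, Theorem VIII.10]. So $I\otimes g_s^{\otimes N}\in G$.

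Conformal covariance of the Laplacian in dimension two gives $g_s\Delta g_s^{-1}\psi=\mu\Delta(\mu\psi)$. Moreover, the coordinate functions $f_l=\mathbf e_l\cdot x$ satisfy $\sum_lf_l\Delta(f_l\psi)=(\Delta-2)\psi$. The average of $g_s\Delta g_s^{-1}$ over the six vectors $\mathbf e=\pm\mathbf e_l$ is thus

$$
c_s\Delta-\tfrac23\sinh^2s,\qquad c_s=\cosh^2s+\tfrac13\sinh^2s .
$$

Averaging the six corresponding conjugates of $H_0$, removing the constant and dividing by $c_s$, we obtain

$$
K+c_s^{-1}(H_c+V_s)\in\mathfrak t. \tag{5}
$$

Here $V_s$ is an average of compositions of $V$ with diffeomorphisms acting on the orientations. It is locally bounded uniformly in $s$, and for the gas it satisfies $V_s\ge2d^{-2}-C$. The operator (5) is therefore essentially self-adjoint, by Lemma 4.1 in the case of the gas. It converges to $K$ pointwise on $\mathcal D$ as $s\to\infty$. Lemma 3.2(b) and (c) give $K\in\mathfrak g$.

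Consequently $K+\sum_lu_lB_l\in\mathfrak g$ for all $u\in\mathbb R^3$. So $G$ contains $I\otimes g^{\otimes N}$ for every one-molecule propagator $g$. The result quoted above and the strong continuity of $g\mapsto g^{\otimes N}$ give ($\mathfrak A$1). $\square$

### C. Matrix elements of the interaction

**Proposition 4.3.** *Assumptions ($\mathfrak A$2) and ($\mathfrak A$4) hold.*

**Proof.** By Proposition 4.2, $H+V^{(1)}+V^{(2)}\in\mathfrak t$. Let $\psi_1,\dots,\psi_4$ be smooth orthonormal functions on $S^2$. For $\theta\in\mathbb R^4$, let $g_\theta$ multiply $\psi_l$ by $e^{i\theta_l}$ and fix the orthogonal complement of these four functions. Then $g_\theta^{\otimes N}$ preserves $\mathcal D$ and commutes with $H$.

The conjugate of $H+V^{(1)}+V^{(2)}$ by $g_\theta^{\otimes N}$ is a trigonometric polynomial in $\theta$. Each of its coefficients is a finite complex linear combination of its values, which lie in $\mathfrak t$. Only $V^{(2)}$ contributes to the coefficient of $e^{i(\theta_1-\theta_2+\theta_3-\theta_4)}$. This coefficient is therefore an operator field, and it belongs to $\mathfrak l$. Conjugating it by $g^{\otimes N}$, where $g$ is unitary and $g\psi_l=\phi_l$, we get

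$$
O_\alpha(e_{12},e_{34})+O_\beta(e_{14},e_{32})\in\mathfrak l,
$$

where

$$
\alpha_{jk}=\int V\,(\bar\psi_1\psi_2)(x_j)\,(\bar\psi_3\psi_4)(x_k)\,dx,\qquad
\beta_{jk}=\int V\,(\bar\psi_1\psi_4)(x_j)\,(\bar\psi_3\psi_2)(x_k)\,dx .
$$

Fix $a,b\ge1$. The unimodular functions $m_n(x)=e^{in\,\mathbf e_3\cdot x}$ tend weakly to zero. For large $n$, the Gram–Schmidt procedure thus gives smooth orthonormal functions

$$
\psi_1=\phi_a,\quad\psi_2=1,\quad\psi_3=m_n\phi_b+o(1),\quad\psi_4=m_n+o(1),
$$

with errors measured in $L^2$. At every point of $Q$ we then have $\alpha_{jk}\to J^{ab}_{jk}$. We also have $\beta_{jk}\to0$, because $m_n\otimes\bar m_n$ tends weakly to zero. So $O_{J^{ab}}(e_{12},e_{34})\in\mathfrak l$, and $J^{ab}$ is available by Lemma 3.3.

Let $p_n$ be the projection onto the harmonics of degree at most $n$, and regard $\phi_a$ as a multiplication operator. Then $p_n\phi_ap_n=0$ when $\phi_a$ has degree larger than $2n$. The finite sums

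$$
\tfrac12\sum_{a,b\ge1}O_{J^{ab}}(p_n\phi_ap_n,\,p_n\phi_bp_n)\in\mathfrak l
$$

are obtained by compressing each pair term of $V^{(2)}$ with $p_n\otimes p_n$. They are Hermitian and converge strongly to $V^{(2)}$ at each $r$. Hence $V^{(2)}\in\mathfrak l$ and $H+V^{(1)}\in\mathfrak t$.

Now repeat the argument for $H+V^{(1)}$, with the two functions $\psi_1=\phi_a$ and $\psi_2=1$. The coefficient of $e^{i(\theta_1-\theta_2)}$ is $O_{F^a}(e_{a0})$, so $F^a$ is available. Compression gives $V^{(1)}\in\mathfrak l$. Thus $H\otimes I\in\mathfrak t$. Since $\mathcal D$ is a core for $H\otimes I$, ($\mathfrak A$4) follows. $\square$

### D. Controllability result for arrays

**Lemma 4.4.** *Let $r$ and $r'$ be $N$-tuples of distinct points of $\mathbb R^3$ such that $r'_j-r'_k=\varepsilon_{jk}(r_j-r_k)$, with $\varepsilon_{jk}=\pm1$, for all $j\ne k$. Then all the signs $\varepsilon_{jk}$ are equal.*

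**Proof.** Three distinct indices give nonzero difference vectors with $y_1+y_2+y_3=0$ and $\varepsilon_1y_1+\varepsilon_2y_2+\varepsilon_3y_3=0$. If one sign differed from the other two, the corresponding vector would vanish. So any two pairs sharing an index have the same sign. $\square$

**Proof of Theorem 1.3.** Let $\Gamma$ be the group of permutations that preserve $V$. Every approximately reachable operator commutes with $\Gamma$.

Conversely, let $\hat\Upsilon$ be a unitary operator commuting with $\Gamma$. Consider the unitary operator on $\mathcal H$ whose fibre at $\sigma\in Q$ is $\pi_\sigma\hat\Upsilon\pi_\sigma^{-1}$. It commutes with every $P_\tau$. If all weights in $\mathcal J$ agree at $\sigma$ and $\tau$, then $V(\sigma)=V(\tau)$. In that case $\tau^{-1}\sigma\in\Gamma$, and the two fibres coincide. The real and imaginary parts of the matrix entries of this operator are thus functions in $\mathcal A$, so it commutes with $\mathcal Z\otimes I$. By Theorem 3.1 it belongs to $G$. Restricting to the fibre at the identity shows that $\hat\Upsilon$ is approximately reachable for (3).

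For point dipoles, the interaction graph is complete, and $\sigma\in\Gamma$ if and only if $T(r_{\sigma j}-r_{\sigma k})=T(r_j-r_k)$ for all $j\neq k$. Put the origin at the barycentre. By Lemma 4.4, the condition means that $r_{\sigma j}=r_j$ for all $j$, or that $r_{\sigma j}=-r_j$ for all $j$. So $\Gamma$ is trivial if the array has no centre of symmetry. Otherwise it has order two, and the eigenspaces of its nontrivial element are proper invariant subspaces. $\square$

### E. Controllability result for the gas

It remains to compute $\mathcal Z$.

**Proposition 4.5.** *Let $N\ge3$ and assume (H1)–(H3). Then $\mathcal Z\subset\operatorname{span}\{I,\iota\}$ in the centrosymmetric case, and $\mathcal Z=\mathbb CI$ otherwise.*

Together with Theorem 3.1, this proves the sufficiency in Theorem 1.1. The necessity was noted in Section I-B.

Corollary 1.2 also follows. A unitary operator on the bosonic or fermionic subspace, extended by the identity, commutes with all permutations, which gives the positive statement. If $L\neq\{0\}$, the spectral subspaces of the uncoupled oscillator are invariant. In the centrosymmetric case, $\iota$ is not scalar on either subspace. To see this, symmetrize or antisymmetrize a function supported near some $r\in Q$ such that $-r$ is not a permutation of $r$. The resulting nonzero function $\psi$ is orthogonal to $\iota\psi$.

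We reduce Proposition 4.5 to a lemma on the centre of mass. Let $E$ be a Euclidean space and put $\tau_cf=f(\cdot+c)$. For a real continuous function $U$ on $E$, and for $\zeta\in E^N$ with $\sum_j\zeta_j=0$, define

$$
h^U_\zeta=-\frac1N\Delta+\sum_{j=1}^N\tau_{\zeta_j}U\qquad\text{on }C_c^\infty(E).
$$

We say that a bounded operator $Y$ on $L^2(E)$ *intertwines* two symmetric operators $A$ and $A'$ if $\langle A\chi,Y\chi'\rangle=\langle\chi,YA'\chi'\rangle$ for all $\chi,\chi'\in C_c^\infty(E)$.

**Lemma 4.6.** *Let $N\ge3$. Let $U,U'$ be real and continuous on $E$, and assume that $U$ tends to $+\infty$ at infinity and has no harmonic direction. Suppose that $Y\ne0$ intertwines $h^U_\zeta$ and $h^{U'}_\zeta$ for every $\zeta$. Then there is $c\in E$ such that $U'=\tau_cU$ and $Y$ is a multiple of $\tau_{-c}$.*

**Proof of Proposition 4.5.** Write $r_j=R+\rho_j$, with $R\in E:=L^\perp$ and $\sum_j\rho_j=0$. Then $Q=E\times\Omega$, where $\Omega$ is the set of such $\rho$ with distinct components. The set $\Omega$ is connected, because the collision subspaces have codimension three. In these coordinates

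$$
H=-\Delta_\rho+w_0(\rho)+h_\rho .
$$

Here $h_\rho=h^{W_1}_\zeta$, where $\zeta_j$ is the projection of $\rho_j$ onto $E$. The function $w_0$ collects $V^{(0)}$ and the terms coming from $q$. It is even, by the exchange symmetry in (H2). By (H3) and Lemma 4.4, $\mathcal A$ contains all real continuous even functions of $\rho$.

The space $\mathcal Z$ is weakly closed and invariant under conjugation by $e^{itH}$. For $Z\in\mathcal Z$ and $\omega\in\mathbb R$, the time averages of $e^{-i\omega t}e^{itH}Ze^{-itH}$ converge weakly to an element of $\mathcal Z$. In an eigenbasis of $H$, this limit keeps exactly those entries of $Z$ that correspond to the spectral gap $\omega$. We may therefore assume that

$$
\langle H\psi,Z\psi'\rangle-\langle\psi,ZH\psi'\rangle=\omega\langle\psi,Z\psi'\rangle,\qquad\psi,\psi'\in C_c^\infty(Q). \tag{6}
$$

We must show that such a $Z$ vanishes if $\omega\ne0$, and has the stated form if $\omega=0$.

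The operator $Z$ commutes with all bounded even functions of $\rho$. Identify a function of $\rho$ with the pair of its values at $\rho$ and $-\rho$, for $\rho$ in a half-space. Then $Z$ is decomposable [22, Theorem XIII.84], that is,

$$
(Z\psi)(\rho)=Z_+(\rho)\psi(\rho)+Z_-(\rho)\psi(-\rho),
$$

where $Z_\pm$ are bounded measurable families of operators on $L^2(E)$.

Let $O\subset\Omega$ be a ball disjoint from $-O$. Take $\varepsilon=\pm$, real functions $\alpha,\beta\in C_c^\infty(O)$, and $\chi,\chi'\in C_c^\infty(E)$. Insert $\psi=\alpha(\rho)\chi(R)$ and $\psi'=\beta(\varepsilon\rho)\chi'(R)$ in (6). The terms containing $w_0$ cancel, and we get

$$
\int z\,(\alpha\Delta\beta-\beta\Delta\alpha)\,d\rho+\int y\,\alpha\beta\,d\rho=0,
$$

where

$$
z(\rho)=\langle\chi,Z_\varepsilon(\rho)\chi'\rangle,\qquad
y(\rho)=\langle h_\rho\chi,Z_\varepsilon(\rho)\chi'\rangle-\langle\chi,Z_\varepsilon(\rho)(h_{\varepsilon\rho}+\omega)\chi'\rangle .
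$$

The first integral is antisymmetric in $(\alpha,\beta)$ and the second is symmetric. So both vanish, and $y=0$ almost everywhere.

Now choose $\beta$ equal to $1$, and then to a linear function $\lambda$, near the support of $\alpha$. This gives $\int z\Delta\alpha=\int z\lambda\Delta\alpha=0$ for all $\alpha$. Since $2\nabla\lambda\cdot\nabla\alpha=\Delta(\lambda\alpha)-\lambda\Delta\alpha$, the distributional gradient of $z$ vanishes. As $\Omega$ is connected, $Z_\varepsilon$ is independent of $\rho$. The function $y$ is then continuous on the whole space $\{\sum_j\rho_j=0\}$, so it vanishes there.

Put $(S_\varepsilon\chi)(R)=\chi(\varepsilon R)$. The identity $y=0$ says that $Y=Z_\varepsilon S_\varepsilon$ intertwines $h^{W_1}_\zeta$ and $h_\zeta^{U'}$ for every $\zeta$, where $U'(R)=W_1(\varepsilon R)+\omega/N$. Suppose that $Z_\varepsilon\ne0$. By Lemma 4.6, $Y$ is a multiple of $\tau_{-c}$, and

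$$
W_1(\varepsilon R)+\omega/N=W_1(R+c)\qquad\text{for all }R .
$$

Comparing minima gives $\omega=0$.

If $\varepsilon=+$, then $c$ is a period of $W_1$. So $c=0$ and $Z_+$ is scalar.

If $\varepsilon=-$, then $W_1$, and hence $W$, has a centre of symmetry. By our choice of origin $W_1$ is even, so again $c=0$. Thus $Z_-$ is a multiple of $S_-$.

We have proved that $\mathcal Z\subset\operatorname{span}\{I,\iota\}$, and that $\mathcal Z=\mathbb CI$ unless $W$ is even. Finally, suppose that $\iota\in\mathcal Z$. Then all weights in $\mathcal J$ are even functions of $r$. For the weights of order two, this says that $v_2$ is even. The weights of order one are

$$
F^a_1(r)=\sum_{k\ne1}v^a(r_1-r_k),\qquad v^a(y)=\iint v(y;x,x')\phi_a(x)\,dx\,dx' .
$$

Letting all the differences $r_1-r_k$ tend to the same $y\ne0$ shows that each $v^a$ is even. With the exchange symmetry in (H2), it follows that $v$ is even in $y$. So (1) is centrosymmetric. $\square$

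**Proof of Lemma 4.6.** The case $E=\{0\}$ is trivial. In general we use the following observation. If $Y$ intertwines two operators $A,A'$ that are essentially self-adjoint on $C_c^\infty(E)$, then it intertwines their resolvents. Hence $\varphi(A)Y=Y\varphi(A')$ for every bounded Borel function $\varphi$.

Let $\mathcal P$ be the vector space of pairs $(f,f')$ of real continuous functions such that $Y$ intertwines the multiplications by $\tau_cf$ and $\tau_cf'$ for every $c\in E$. Subtract the relations associated with

$$
\zeta=(c+a+b,\ c,\ -2c-a-b,\ 0,\dots,0),\qquad\zeta'=(c+a,\ c+b,\ -2c-a-b,\ 0,\dots,0).
$$

This is where $N\ge3$ is used. We find that

$$
\big((\tau_a-1)(\tau_b-1)U,\ (\tau_a-1)(\tau_b-1)U'\big)\in\mathcal P\qquad\text{for all }a,b\in E. \tag{7}
$$

Choose $(R,R')$ in the support of the distribution kernel of $Y$. We claim that $f(R)=f'(R')$ for every $(f,f')\in\mathcal P$. Otherwise $f$ and $f'$ would map neighbourhoods $O\ni R$ and $O'\ni R'$ into disjoint intervals. The observation above would give $1_OY1_{O'}=0$, contradicting the choice of $(R,R')$.

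Since $\mathcal P$ is translation invariant, it follows that $f'=\tau_{c_0}f$ for all its elements, where $c_0=R-R'$. Replace $Y$ by $Y\tau_{c_0}$ and $U'$ by $\tau_{-c_0}U'$. We may then assume that
$$\mathcal P=\{(f,f):f\in\mathcal C\}$$
for a translation-invariant space $\mathcal C$, and we must show that $Y$ is scalar and $U'=U$.

Let $\Lambda$ be the closed group of common periods of $\mathcal C$, and let $\Lambda_0$ be the largest subspace contained in $\Lambda$. Two points are separated by $\mathcal C$ unless their difference lies in $\Lambda$. Apply (SW) to the unital algebra generated by the functions $\arctan f$, $f\in\mathcal C$, and truncate the approximating functions. This shows that $Y$ commutes with every bounded continuous $\Lambda$-periodic function. In particular, $Y$ commutes with $e^{i\xi\cdot R}$ whenever $\xi\cdot\Lambda\subset2\pi\mathbb Z$. These vectors $\xi$ span $\Lambda_0^\perp$, because $\Lambda$ is the sum of $\Lambda_0$ and a discrete subgroup of $\Lambda_0^\perp$.

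Conjugate the relation for $\zeta=0$ by such a function $e^{i\xi\cdot R}$ and subtract the original relation. We find that $Y$ intertwines $-i\xi\cdot\nabla$ with itself. Therefore $Y$ commutes with $\tau_a$ for every $a\in\Lambda_0^\perp$.

Next conjugate the relation for $\zeta=0$ by such a translation $\tau_a$ and subtract. We find that $Y$ intertwines $(\tau_a-1)U$ and $(\tau_a-1)U'$. By (7), the same holds for all translates of this pair. So $(\tau_a-1)U\in\mathcal C$. Consequently, for every $\gamma\in\Lambda$,

$$
(\tau_\gamma-1)(\tau_a-1)U=0\qquad\text{for all }a\in\Lambda_0^\perp, \tag{8}
$$

$$
(\tau_\gamma-1)(\tau_a-1)(\tau_b-1)U=0\qquad\text{for all }a,b\in E. \tag{9}
$$

By (8), $U(\gamma+a)=U(\gamma)+U(a)-U(0)$ for $\gamma\in\Lambda_0$ and $a\in\Lambda_0^\perp$. By (9), the restriction of $U$ to $\Lambda_0$ is a polynomial of degree at most two. Its quadratic part is positive definite, since $U$ tends to $+\infty$. If $\Lambda_0\ne\{0\}$, any principal axis of this quadratic part would be a harmonic direction of $U$. Hence $\Lambda_0=\{0\}$.

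Now (8) says that $(\tau_\gamma-1)U$ is constant for every $\gamma\in\Lambda$. So $n\mapsto U(n\gamma)$ is affine on $\mathbb Z$, which forces $\gamma=0$. Thus $\Lambda=\{0\}$, and $Y$ commutes with all the functions $e^{i\xi\cdot R}$ and with all translations. It is therefore scalar, and the relation for $\zeta=0$ gives $U'=U$. $\square$

**Remark 4.7.** The hypothesis $N\ge3$ enters only through (7), which is not needed when $E=\{0\}$. Theorem 1.1 therefore also holds for two molecules in a quadratic trap. It does not extend as stated to two molecules in a general trap: if $v$ is even in $y$, exchanging the two centres without exchanging the orientations is an additional symmetry.
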